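# The Worst-Case Cost of Lags in Online Conformal Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how time-conditional coverage depends on the number $p$ of past scores that an online conformal predictor uses. We assume that the scores are bounded, that their conditional quantile is linear in the last $p$ scores with bounded coefficients, and that their conditional density is bounded above and, near that quantile, below. The finite-sample guarantee of Areces, Mohri, Hashimoto and Duchi also requires an eigenvalue bound on the lags, which they verify for first-order autoregressions. We show that a sufficient eigenvalue bound holds automatically, with worst-case value $\exp(-\Theta(p^{1/3}))$. No algorithm avoids this cost. For large $p$ and any time $p\le T\le \exp(cp^{1/3})$, every threshold rule has conditional coverage error at least $c/\log T$, with probability at least $1/3$, on one of two nonstationary processes whose conditional densities are within a factor of two of uniform. When the density bounds admit these examples, reaching coverage error $1/p$ therefore takes $\exp(\Theta(p^{1/3}))$ observations in the worst case. Projected online gradient descent attains this order while keeping long-run coverage on bounded adversarial scores.

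## 1. Introduction

A forecaster's recent mistakes often say something about its next one, and it is tempting to let a confidence set consult many of them. Classical time series analysis suggests that this is cheap, since an autoregression with $p$ lags has only about $p$ parameters. Conformal methods, however, aim to assume much less than an autoregression, and so the price of a long memory has to be worked out again.

Most online conformal algorithms control the fraction of errors over time (Gibbs & Candès, 2021). Angelopoulos et al. (2024) add a guarantee at individual times for i.i.d. data, and Areces et al. (2025) extend it to dependent data. Their *linear quantile tracker* runs gradient descent on the last $p$ scores. It models a single conditional quantile and leaves the rest of the conditional distribution almost unrestricted.

Their Theorem 5.4 gives a polynomial rate for the conditional coverage error without stationarity or mixing. The constant in this rate depends on the smallest eigenvalue of the second-moment matrix of the lags, which their Lemma 5.3 bounds for AR(1) scores. This leaves open whether an eigenvalue condition must be assumed, how small the eigenvalue can be, and whether another algorithm could be insensitive to it.

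We answer all three questions. Fixing one quantile leaves the conditional mean free, and a process can use this freedom to cancel its own noise, so that one moving average of the scores stays almost exactly zero. The coefficient of that average is then hidden from the learner. The cancellation cannot be perfect, because several consecutive scores occasionally land near the quantile in a pattern that bounded future scores cannot undo. A run of length $k$ has probability at least $e^{-Ck}$, and we show that it leaves a trace of size at least $e^{-C\sqrt{p/k}}$. The two effects balance at $k=p^{1/3}$.

The paper is organized around the following results, all under the assumptions of Section 2.

- Section 3 recalls the algorithm and illustrates what a single quantile leaves unconstrained.
- Section 4 bounds the eigenvalue for every $p$. It then gives a coverage rate with no eigenvalue assumption, no batching, and no problem constants in the step sizes.
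- Section 5.1 gives stationary examples that match the eigenvalue bound up to constants in the exponent, for every bound on the coefficients.
- Section 5.2 proves a lower bound for all algorithms, which shows that a factor $\exp(cp^{1/3})$ cannot be removed from such guarantees.

Appendix A discusses related work, and Appendix B contains the proofs.

## 2. Preliminaries

At time $t\ge1$ the learner chooses a threshold $q_t$ and reports all labels whose score is at most $q_t$. It then observes the score $S_t$ of the true label and incurs $\mathrm{err}_t=\mathbb 1\{S_t>q_t\}$. We scale the scores to lie in $[-1,1]$.

Let $\mathcal F_t$ be the information available after round $t$. The initial scores $S_{1-p},\dots,S_0$ and the learner's independent random seed belong to $\mathcal F_0$. An *algorithm* is any rule producing $\mathcal F_{t-1}$-measurable thresholds $q_t\in[-\infty,\infty]$. For a target $\alpha\in(0,1)$, its conditional coverage error is

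$$\mathrm{gap}_t:=\big|\mathbb P(S_t>q_t\mid\mathcal F_{t-1})-\alpha\big|.$$

### 2.1. Definitions

Fix $\varepsilon,f_-,f_+>0$. For $p\ge1$ and $R\ge1$, set

$$Z_t=(S_{t-1},\dots,S_{t-p},1),\qquad \Theta_R=\Big\{\theta\in\mathbb R^{p+1}:\sum_{i=1}^p|\theta_i|\le R\Big\}.$$

A score process, with its filtration, belongs to $\mathcal M(p,R)$ if there is $\theta^\star\in\Theta_R$ such that the following hold almost surely for all $t\ge1$, where $q_t^\star=Z_t^\top\theta^\star$.

1. $\mathbb P(S_t>q_t^\star\mid\mathcal F_{t-1})=\alpha$.
2. Given $\mathcal F_{t-1}$, the score $S_t$ has a density that is at most $f_+$ everywhere and at least $f_-$ on $[q_t^\star-\varepsilon,q_t^\star+\varepsilon]$.

This is the well-specified setting of Areces et al. (2025, Section 5) for lagged scores, with a global density upper bound and without their continuity and eigenvalue conditions. Necessarily $|q_t^\star|\le1$, $\varepsilon\le1$ and $f_-\varepsilon\le1/2$.

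The *worst-case excitation* $\Lambda(p,R)$ is the largest $\lambda$ such that

$$\mathbb E\Big[\frac1{3p}\sum_{i=1}^{3p}Z_{t+i}Z_{t+i}^\top\,\Big|\,\mathcal F_t\Big]\succeq\lambda I\quad\text{almost surely}$$

for every $t\ge0$ and every process in $\mathcal M(p,R)$.

Unless stated otherwise, $c,C,p_0$ are positive constants depending only on $\alpha,\varepsilon,f_-,f_+$, and they may change between occurrences. For a power series $g(z)=\sum_jg_jz^j$, we write $\|g\|_1$ and $\|g\|_2$ for the norms of its coefficients, and $\|g\|_\infty$ for its supremum on the unit circle. Filtering is denoted by $(g*S)_t=\sum_jg_jS_{t-j}$.

## 3. Algorithm and examples

We use the linear quantile tracker of Areces et al. (2025, Algorithm 1 and Example 3.3) with batch size one. For a decay exponent $\gamma\in(0,1)$, it starts at $\theta_1=0$ and sets

$$q_t=Z_t^\top\theta_t,\qquad \theta_{t+1}=\Pi_{\Theta_R}\big(\theta_t+t^{-\gamma}(\mathrm{err}_t-\alpha)Z_t\big).\tag{1}$$

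Here $\Pi_{\Theta_R}$ is Euclidean projection, which leaves the bias coordinate unchanged.

**Example 3.1.** *Autoregressions.* Suppose the scores form a stationary autoregression with i.i.d. innovations of variance $\sigma^2$ and coefficients of $\ell_1$ norm at most $R$. Their spectral density is at least $\sigma^2/(1+R)^2$. So is every eigenvalue of the covariance matrix of the lags, whatever the value of $p$.

**Example 3.2.** *Moving the mean and the quantile separately.* Let $\bar q=1-2\alpha$ and $\bar\alpha=\min\{\alpha,1-\alpha\}$. The functions $1$, $s$ and $\mathbb 1\{s>\bar q\}$ are linearly independent on $[-1,1]\setminus[\bar q-\bar\alpha,\bar q+\bar\alpha]$. Inverting their Gram matrix gives piecewise linear functions $\phi,\chi$, supported on this set, with

$$\int\phi=\int_{s>\bar q}\phi=0,\quad \int s\phi=1,\qquad \int\chi=\int s\chi=0,\quad\int_{s>\bar q}\chi=\tfrac12 .$$

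Fix $\tau\in(0,\bar\alpha/2]$ such that $\tau(\sup|\phi|+\sup|\chi|)\le1/4$. For $|m|,|y|\le\tau$, the density

$$f_{m,y}(s)=\tfrac12+m\phi(s)+y\chi(s),\qquad s\in[-1,1],$$

takes values in $[1/4,3/4]$. Its mean is $m$, its $(1-\alpha)$ quantile is $\bar q+y$, and it is constant within distance $\bar\alpha/2$ of that quantile. Well-specification constrains $y$, but $m$ may be any function of the past with values in $[-\tau,\tau]$.

## 4. Guarantees without an eigenvalue assumption

### 4.1. Automatic excitation

Our first result shows that the lags excite every direction within $3p$ rounds, from any history. We prove it in Section B.1.

**Theorem 4.1.** *There is $C$, depending only on $\varepsilon$ and $f_-$, such that for all $p\ge1$ and $R\ge1$,*

$$\Lambda(p,R)\ \ge\ \max\Big\{R^{-2}e^{-Cp^{1/3}},\ e^{-C\sqrt p}\Big\}.$$

The main ingredient is a deterministic inequality. It limits how well a bounded sequence can hide from a filter once its first $k$ signs have been chosen against it.

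**Lemma 4.2.** *For each $\kappa\in(0,1]$ there is $C_\kappa$ with the following property. Let $1\le k\le\lceil p^{1/3}\rceil$ be an integer, let $v$ be a real polynomial of degree at most $p$, and let $|v(e^{i\omega})|=\|v\|_\infty$. Suppose a real power series $g$ satisfies*

$$|g_j|\le1\ \text{ for all }j,\qquad g_j\cos(j\omega)\ge\kappa|\cos(j\omega)|\ \text{ for }0\le j<k .$$

*Then*

$$\max_{0\le j<3p}|(vg)_j|\ \ge\ \|v\|_\infty\,e^{-C_\kappa\sqrt{p/k}}.$$

### 4.2. Finite-sample convergence

Areces et al. assume a bound on the conditional expectation of a smallest eigenvalue. Theorem 4.1 bounds the smallest eigenvalue of a conditional expectation. This weaker property is enough, as we show in Section B.2.

**Theorem 4.3.** *Fix $\gamma\in(0,1)$. There is $C$, which also depends on $\gamma$, such that for every process in $\mathcal M(p,R)$, every $t\ge1$ and every $\delta\in(0,1)$, algorithm (1) satisfies*

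$$\mathrm{gap}_t\le\big(Re^{p^{1/3}}\big)^{C}\sqrt{\frac{\log(e/\delta)}{t^\gamma}}$$

*with probability at least $1-\delta$. On every sequence of scores in $[-1,1]$, it also satisfies*

$$\Big|\frac1T\sum_{t=1}^T\mathrm{err}_t-\alpha\Big|\le 2(R+2)\,T^{\gamma-1}.$$

The second statement is the adversarial guarantee of Areces et al. Replacing $\delta$ by $\delta/(2t^2)$ in the first makes it simultaneous over all times. In particular, $\mathrm{gap}_t\to0$ almost surely.

## 5. Lower bounds under well-specification

Throughout this section we assume that the density bounds are loose enough to admit our examples:

$$\varepsilon\le\bar\alpha/12,\qquad f_-\le1/4,\qquad f_+\ge12.\tag{2}$$

### 5.1. The worst-case eigenvalue

Define $\psi(p,R)=\min\{\sqrt p,\ p^{1/3}+\log R\}$. The next theorem, proved in Section B.4, shows that both terms in Theorem 4.1 are needed.

**Theorem 5.1.** *Assume (2). For every $p\ge p_0$ and $R\ge1$, some stationary ergodic process in $\mathcal M(p,R)$ has $\lambda_{\min}(\mathbb E[Z_tZ_t^\top])\le e^{-c\psi(p,R)}$. Consequently,*

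$$c\,\psi(p,R)\le\log\frac1{\Lambda(p,R)}\le C\,\psi(p,R).$$

The example giving $e^{-cp^{1/3}}$ has a *constant* conditional quantile. Since the examples are stationary and $\lambda_{\min}$ is concave, they also bound the eigenvalue quantity of Areces et al. at every batch size.

### 5.2. A lower bound for every algorithm

A small eigenvalue need not harm prediction, because a direction that stays hidden never affects the quantile. The next result, proved in Section B.5, shows that the hidden direction can reappear faster than any algorithm can learn its coefficient.

**Theorem 5.2.** *Assume (2). Let $p\ge p_0$ and let $T$ be an integer with $p\le T\le\exp(cp^{1/3})$.*

*(a) There are two processes in $\mathcal M(p,1)$ such that every algorithm satisfies, on at least one of them,*

$$\mathbb P\big(\mathrm{gap}_T\ge c/\log T\big)\ge1/3.$$

*(b) There are two stationary ergodic processes in $\mathcal M(p,1)$ such that every algorithm satisfies, on at least one of them,*

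$$\mathbb P\Big(\max_{T<t\le2T}\mathrm{gap}_t\ge c/\log T\Big)\ge1/12.$$

*In both parts, all conditional densities lie between $1/4$ and $3/4$ on $[-1,1]$.*

Thus $O(\log^3T)$ lags suffice to rule out a polynomially small error at time $T$. The algorithm may know both candidate processes, and it need not provide long-run coverage. Part (b) shows that stationarity does not help when the guarantee must hold simultaneously over time.

Let $N(p,R,\Delta)$ be the smallest $N$ for which some algorithm has $\mathbb P(\mathrm{gap}_t\le\Delta)\ge3/4$ for each $t\ge N$ and each process in $\mathcal M(p,R)$.

**Corollary 5.3.** *Assume (2). If $p\ge p_0$, $1\le R\le e^{p^{1/3}}$ and $e^{-p^{1/3}}\le\Delta\le p^{-1/3}$, then*

$$e^{cp^{1/3}}\le N(p,R,\Delta)\le e^{Cp^{1/3}}.$$

*Proof.* The upper bound is Theorem 4.3 with $\gamma=1/2$ and $\delta=1/4$. For the lower bound, apply Theorem 5.2(a) at $T=\lfloor\exp(cp^{1/3}/2)\rfloor$, where $c/\log T\ge2p^{-1/3}>\Delta$. $\square$

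## 6. Conclusion

For bounded, well-specified scores with the density bounds of Section 2, linear quantile tracking needs no separate eigenvalue assumption. With bounded coefficients, its worst-case dependence on the number of lags is $\exp(\Theta(p^{1/3}))$, and no algorithm improves the exponent $1/3$.

These results are asymptotic in $p$, and we have not matched the constants in the exponent. Our examples force errors only during short episodes, so they do not conflict with time-averaged guarantees or with good empirical performance at small $p$. It remains open whether $1/\log T$ is the exact minimax error in the range of Theorem 5.2.

## A. Related work

The closest work is Areces et al. (2025), from which we take the model, the algorithm and the adversarial guarantee. Gui et al. (2026) and Liang et al. (2026) determine the trade-off between long-run coverage and conditional coverage on i.i.d. data. Their results concern the exponent of $t$, which we do not try to optimize. Our lower bound concerns dependent data and holds without a long-run constraint.

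That noise can excite lagged regressors is a classical theme in system identification (Lai & Wei, 1986). Finite-sample analyses typically use a linear model for the conditional mean (Simchowitz et al., 2018) or express their bounds through a smallest eigenvalue (Shen et al., 2026). For stationary scores, a bound on the lag covariance of order $e^{-C\sqrt p}$ can also be derived from Szegő's formula for the prediction error. To our knowledge, the exponent $1/3$ and the matching lower bound for coverage are new.

Lemma 4.2 follows the method of Borwein & Erdélyi (1997) and Borwein et al. (1999), who use harmonic measure to bound power series with bounded coefficients from below. Its case $k=1$ is close to their estimates, and the gain from prescribing $k$ signs is the additional ingredient here. Their estimates also produce an exponent $1/3$ in trace reconstruction, through a different balance (De et al., 2017; Nazarov & Peres, 2017).

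Our main example uses noise shaping, the principle behind sigma-delta quantization (see Güntürk, 2003), with feedback acting through the conditional mean. The moment generating function recursion in Section B.2 is in the style of Harvey et al. (2019). Section B.5 uses Le Cam's two-point method.

## B. Deferred proofs for Sections 4 and 5

### B.1. Proof of Theorem 4.1

We first deduce the theorem from Lemma 4.2 by comparing two possible futures of one history. We then prove the lemma.

Shift time so that $t=0$, and condition on $\mathcal F_0$. Fix a unit vector $(v_1,\dots,v_{p+1})$. Put

$$v(z)=\sum_{i=1}^pv_iz^i,\qquad y_t=(v*S)_t+v_{p+1}.$$

It suffices to bound $\mathbb E\sum_{t=1}^{3p}y_t^2$ from below, since a countable dense set of unit vectors then gives the matrix inequality. If $\|v\|_1\le1/4$, then $|v_{p+1}|\ge3/4$ and $|y_t|\ge1/2$. We may therefore assume $\|v\|_\infty\ge\|v\|_2\ge1/(4\sqrt p)$.

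Choose $\omega$ as in the lemma, and let $\sigma_j\in\{\pm1\}$ satisfy $\sigma_j\cos(j\omega)=|\cos(j\omega)|$. The residual $\xi_t=S_t-Z_t^\top\theta^\star$ is a function of the score path. Almost surely the path satisfies $|S_t|\le1$ and $|\xi_t|\le2$. Among such paths $(S_1,\dots,S_{3p})$, define

$$\mathcal B_\pm=\{\pm\sigma_j\xi_{j+1}\in[\varepsilon/2,\varepsilon]\ \text{ for }0\le j<k\}.$$

By the density lower bound, each set has probability at least $(f_-\varepsilon/2)^k$.

Take any path $S\in\mathcal B_+$ and any path $S'\in\mathcal B_-$, and set

$$d(z)=\sum_{j=0}^{3p-1}(S_{j+1}-S'_{j+1})z^j,\qquad g(z)=\frac14\sum_{j=0}^{3p-1}(\xi_{j+1}-\xi'_{j+1})z^j.$$

The paths share their past. Hence $(vd)_j=y_{j+1}-y'_{j+1}$ for $j<3p$. Likewise $4g=Ad$ modulo $z^{3p}$, where $A(z)=1-\sum_{i=1}^p\theta_i^\star z^i$. The series $g$ satisfies the lemma with $\kappa=\varepsilon/4$. Since $\|A\|_1\le2R$,

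$$\max_{1\le t\le3p}|y_t-y_t'|\ \ge\ \frac2R\max_{j<3p}|(vg)_j|\ \ge\ 2\Gamma,\qquad \Gamma:=\frac{\|v\|_\infty}{R}e^{-C\sqrt{p/k}}.$$

So $\mathcal B_+$ and $\mathcal B_-$ cannot both contain a path with $\max_t|y_t|<\Gamma$. It follows that

$$\mathbb E\sum_{t=1}^{3p}y_t^2\ge(f_-\varepsilon/2)^k\,\Gamma^2.$$

Taking $k=\lceil p^{1/3}\rceil$ and absorbing powers of $p$ gives the first bound.

For the second bound, take $k=1$ and apply the lemma directly to $d/2$. Its coefficients are bounded by one, and its constant term is at least $\varepsilon/2$. The same argument then holds with $\Gamma=\|v\|_\infty e^{-C\sqrt p}$. $\square$

**Demonstrating Lemma 4.2.** Normalize $\|v\|_\infty=1$, so that $\|v\|_1\le\sqrt{p+1}$. Because $g_0\ge\kappa$, we can recover $v$ from the first $p+1$ coefficients of $vg$ by a linear map whose norm is bounded in terms of $p$ and $\kappa$. This settles any bounded range of $p$, so we assume that $p$ is large in terms of $\kappa$.

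Let $a_0=\log(8/\kappa)$, fix $C_1$ with $C_1^2>4a_0\log(8(1+2a_0)/\kappa)$, and put

$$a=a_0/k,\qquad x=C_1/\sqrt{pk}.$$

For large $p$ we have $x\le a/4$ and $e^{px}\ge1+\sqrt{p+1}$. Suppose, for a contradiction, that $|(vg)_j|\le e^{-3px}$ for all $j<3p$. Define

$$V(w)=v(e^{i\omega-w}),\qquad G(w)=g(e^{i\omega-w}),\qquad B=(1-e^{-x})^{-1}.$$

The function $V$ is entire, and $G$ is analytic for $\operatorname{Re}w>0$. We establish three claims:

(i) $|G(a)|\ge\kappa/(4a)$.

(ii) $|G(w)|\le Be^{-px/3}$ on the disc $|w-2x|\le x/2$.

(iii) Claims (i) and (ii) are incompatible.

The contradiction proves the lemma with $C_\kappa=3C_1$ for large $p$.

**Demonstrating claim (i).** Let $r=e^{-a}$, so that $r^k=\kappa/8$. We have

$$\sum_{j\ge0}r^j\cos^2(j\omega)=\frac1{2(1-r)}+\frac12\operatorname{Re}\frac1{1-re^{2i\omega}}\ge\frac1{2(1-r)}.$$

The hypothesis on $g$ therefore gives

$$\operatorname{Re}G(a)\ge\frac{\kappa/2-2r^k}{1-r}=\frac{\kappa}{4(1-r)}\ge\frac\kappa{4a}.$$

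**Demonstrating claim (ii).** Every coefficient of $vg$ is at most $\sqrt{p+1}$ in modulus. Splitting its series at $j=3p$ shows that, on the line $\operatorname{Re}w=x$,

$$|VG|\le(1+\sqrt{p+1})Be^{-3px}\le Be^{-2px}.$$

Let $P(s)=x/(\pi(x^2+s^2))$. This is the Poisson kernel of the half-plane $\operatorname{Re}w<x$ at $0$, and also that of $\operatorname{Re}w>x$ at $2x$. The function $e^{pw}V(w)$ is bounded in the first half-plane, so subharmonicity gives

$$0=\log|V(0)|\le px+\int P(s)\log|V(x+is)|\,ds.$$

Combining the last two displays,

$$\int P(s)\log\frac{|G(x+is)|}B\,ds\le-px.$$

In the second half-plane $|G|\le B$. The Poisson integral of $\log(|G|/B)$ is therefore a nonpositive harmonic majorant of $\log(|G|/B)$, and its value at $2x$ is at most $-px$. Harnack's inequality in the disc $|w-2x|<x$ bounds it by $-px/3$ on $|w-2x|\le x/2$.

**Demonstrating claim (iii).** On the disc $\Omega=\{|w-a|<a\}$ we have

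$$|w|^2<2a\operatorname{Re}w,\qquad |G(w)|\le1+\frac1{\operatorname{Re}w}\le\frac{1+2a}{\operatorname{Re}w}.$$

Thus $F(w)=w^2G(w)/(2a(1+2a))$ satisfies $|F|\le1$ on $\Omega$. Claim (i) gives

$$|F(a)|\ge\frac{\kappa}{8(1+2a_0)}.$$

The disc of claim (ii) lies in $\Omega$. On it, $|w|\le5x/2$, $B\le(1+2a)/x$ and $x\le a/4$ give $|F|\le e^{-px/3}$.

The Möbius map

$$\varphi(w)=\frac{w-2x}{2x+(1-2x/a)w}$$

sends $\Omega$ onto the unit disc, with $\varphi(2x)=0$ and $\varphi(a)=1-2x/a\ge1/2$. On the circle $|w-2x|=x/2$ we have $|\varphi|\ge1/9$. Hence $\{|\varphi|\le1/9\}$ lies in the disc of claim (ii). Hadamard's three-circles theorem, applied to $F\circ\varphi^{-1}$, gives

$$\log|F(a)|\le-\frac{px}3\cdot\frac{\log(1/\varphi(a))}{\log9}\le-\frac{px^2}{4a}=-\frac{C_1^2}{4a_0}.$$

By the choice of $C_1$, this contradicts the lower bound on $|F(a)|$. $\square$

### B.2. Proof of Theorem 4.3

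For batch size one, Theorem 4.1 of Areces et al. (2025) bounds the long-run coverage error by $2(K_s+K_q+\eta_1)/(T\eta_T)$. It requires scores bounded by $K_s$, a predictor whose non-bias part is bounded by $K_q$, an initial bias of size at most $K_s+K_q$, and non-increasing steps $\eta_t$. Taking $K_s=1$, $K_q=R$ and $\eta_t=t^{-\gamma}$ proves the second statement. For the first, we obtain a drift inequality over blocks and iterate it.

**Demonstrating the drift inequality.** The bias moves by at most one per round. It decreases when above $R+1$ and increases when below $-R-1$, so it stays in $[-R-2,R+2]$. The bias of $\theta^\star$ is at most $R+1$ in modulus. Hence, for all $s$ and $t$,

$$|Z_t^\top(\theta_s-\theta^\star)|\le5R,\qquad\|\theta_s-\theta^\star\|_2\le7R.$$

Let $\ell_t(\theta)=(1-\alpha)(S_t-Z_t^\top\theta)_++\alpha(Z_t^\top\theta-S_t)_+$. This loss is convex and $G$-Lipschitz for $G=\sqrt{p+1}$, and (1) is projected subgradient descent on it. For $s\le t$ and $y=Z_t^\top(\theta_s-\theta^\star)$, the density lower bound gives

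$$\mathbb E[\ell_t(\theta_s)-\ell_t(\theta^\star)\mid\mathcal F_{t-1}]\ge\int_0^{|y|}f_-\min\{u,\varepsilon\}\,du\ge\frac{f_-\varepsilon}{10R}y^2.\tag{3}$$

Put $n=3p$. For $b\ge1$, define

$$V_b=\|\theta_{nb+1}-\theta^\star\|_2^2,\qquad x_b=n(nb)^{-\gamma},\qquad X_b=\sum_{t=nb+1}^{n(b+1)}\eta_t\big(\ell_t(\theta_{nb+1})-\ell_t(\theta^\star)\big).$$

Within block $b$ we have $x_b/(2n)\le\eta_t\le x_b/n$, and the iterate moves by at most $x_bG$. Summing the standard inequality

$$\|\theta_{t+1}-\theta^\star\|_2^2\le\|\theta_t-\theta^\star\|_2^2-2\eta_t(\ell_t(\theta_t)-\ell_t(\theta^\star))+\eta_t^2G^2$$

over the block yields

$$V_{b+1}\le V_b-2X_b+3x_b^2G^2,\qquad|X_b|\le x_bG\sqrt{V_b}.$$

Let $\mu=f_-\varepsilon\Lambda(p,R)/(20Rn)$. Then $\mu x_b\le1$, and (3) gives $\mathbb E[X_b\mid\mathcal F_{nb}]\ge\mu x_bV_b$.

**Demonstrating the tail bound.** By Hoeffding's lemma, for $s>0$,

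$$\mathbb E[e^{sV_{b+1}}\mid\mathcal F_{nb}]\le\exp\big\{s(1-2\mu x_b+2sx_b^2G^2)V_b+3sx_b^2G^2\big\}.\tag{4}$$

Set

$$b_0=\lceil(2/\mu)^{1/(1-\gamma)}\rceil,\qquad s_b=\frac{\mu\,b^\gamma}{49R^2nG^2b_0}.$$

We claim that $\mathbb Ee^{s_bV_b}\le e$ for all $b\ge1$. For $b\le b_0$ this follows from $V_b\le49R^2$.

For $b\ge b_0$ we have $\mu x_b\ge2/b$, so $s_{b+1}\le(1+\mu x_b/2)s_b$. Also $s_{b+1}x_bG^2\le\mu/6$. With $s=s_{b+1}$, the exponent in (4) is thus at most

$$(1-\mu x_b/2)s_bV_b+\mu x_b/2.$$

Jensen's inequality completes the induction.

If $t$ is in block $b$, then $b\ge t/(2n)$. By Markov's inequality, with probability at least $1-\delta$,

$$\mathrm{gap}_t\le f_+G\|\theta_t-\theta^\star\|_2\le f_+G\Big(\sqrt{\log(e/\delta)/s_b}+x_bG\Big).$$

Theorem 4.1 bounds $1/\mu$ and $b_0$ by $(Re^{p^{1/3}})^C$, which proves the result for $t>n$. For $t\le n$ it follows from $\mathrm{gap}_t\le1$. $\square$

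### B.3. A process that hides one moving average

Both theorems of Section 5 use the following construction. Throughout, $\tau$ is the constant from Example 3.2 and $K$ is an integer that is sufficiently large in terms of $\alpha$. We first need two filters whose product is small.

**Lemma B.1.** *There are $n\le CK^3$ and real polynomials $h,v$ of degree at most $n$, with $h(0)=v(0)=0$, such that:*

1. *$\|h\|_2^2\le\tau^2/(16K)$ and $\|v(1+h)\|_\infty\le2e^{-K}$.*
2. *The coefficients of $v$ are nonnegative and $\|v\|_1\le1$.*
3. *The largest coefficient $\nu$ of $v$ satisfies $\nu\ge c/K^2$ and $\|v\|_2^2\ge\nu/16$.*

Given $0\le\beta\le\tau/K$ and a deterministic input with $|u_t|\le\tau/2$, generate scores by

$$m_t=\operatorname{clip}\big((h*W)_t\big)+u_t,\quad y_t=\beta(v*S)_t,\quad S_t\sim f_{m_t,y_t},\quad W_t=S_t-m_t.\tag{5}$$

Here clip is projection onto $[-\tau/2,\tau/2]$, and $S_t$ is drawn conditionally on the past. The *one-sided* version starts from $S_t=W_t=u_t=0$ for $t\le0$.

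**Lemma B.2.** *Recursion (5) also has a two-sided solution, which is a shift-equivariant function of $u$ and an i.i.d. sequence. Both versions satisfy, for every $t$,*

$$\mathbb E\big[((v*S)_t-(v*u)_t)^2\big]\le9e^{-2K}.\tag{6}$$

In both versions, let $\mathcal F_t$ be generated by $S_{1-p},\dots,S_t$, the input and the learner's seed. If $n\le p$, the conditional density of $S_t$ given $\mathcal F_{t-1}$ is a mixture of densities $f_{m,y_t}$ with the same $\mathcal F_{t-1}$-measurable value $y_t$. It therefore lies in $[1/4,3/4]$ and has quantile $\bar q+\beta(v*S)_t$. Under (2), the process belongs to $\mathcal M(p,1)$.

**Demonstrating Lemma B.1.** Set

$$\rho=\frac{\tau^2}{64K^2},\qquad\omega_0=\rho/6,\qquad L=\lceil e\pi/\omega_0\rceil,\qquad n=2KL,$$

and consider the high-pass filter

$$H(z)=\Big(\frac{1-z}{1-(1-\rho)z}\Big)^K.$$

At $z=e^{i\omega}$, the fraction has modulus at most $\min\{(1-\rho/2)^{-1},|\omega|/\rho\}$. Thus $\|H\|_\infty\le e^{K\rho}$, and $|H(e^{i\omega})|\le3^{-K}$ for $|\omega|\le2\omega_0$.

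On $|z|=1+\rho/2$, the fraction equals $1-\rho z/(1-(1-\rho)z)$ and has modulus at most $4$. Cauchy's estimate gives $|H_j|\le4^Ke^{-j\rho/3}$. Since $n\ge12K/\rho$, we obtain $\sum_{j>n}|H_j|\le e^{-K}$.

Let $1+h$ be the truncation of $H$ at degree $n$. By Parseval's identity,

$$\|h\|_2^2\le e^{2K\rho}-1\le4K\rho=\tau^2/(16K).$$

Moreover $|1+h|\le2$ on the unit circle, and $|1+h(e^{i\omega})|\le2e^{-K}$ for $|\omega|\le2\omega_0$.

For the low-pass filter, write

$$D(\omega)=\Big|\frac1L\sum_{j=0}^{L-1}e^{ij\omega}\Big|^{2K}=\sum_{|j|<KL}d_je^{ij\omega}.$$

The $d_j$ are nonnegative and sum to one. Because $D\ge0$, the largest is $d_0$, so $d_0\ge1/n$. Hence $D/d_0$ is a probability density with respect to $d\omega/2\pi$, and

$$D(\omega)/d_0\le n\big(\pi/(L\omega_0)\big)^{2K}\le e^{-K}\qquad\text{for }\omega_0\le|\omega|\le\pi.$$

The triangle $(1-|\omega|/\omega_0)_+$ has nonnegative Fourier coefficients $b_j$, the largest being $b_0=\omega_0/(2\pi)$. Define

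$$v(z)=\sum_{|j|<KL}b_j\frac{d_j}{d_0}z^{KL+j}.$$

Its coefficients are nonnegative, and $\nu=b_0\ge c/K^2$. The modulus $|v(e^{i\omega})|$ is the convolution of the triangle with $D/d_0$. It is therefore at most one everywhere, and at most $e^{-K}$ for $2\omega_0\le|\omega|\le\pi$. This gives $\|v\|_1=v(1)\le1$ and $\|v(1+h)\|_\infty\le2e^{-K}$.

Finally, Cauchy–Schwarz on $|\omega|\le2\omega_0$ gives

$$\nu=\int_{-\pi}^{\pi}|v(e^{i\omega})|\frac{d\omega}{2\pi}\le2\sqrt\nu\,\|v\|_2+e^{-K}.$$

As $e^{-K}\le\nu/2$, we conclude that $\|v\|_2^2\ge\nu/16$. $\square$

**Demonstrating Lemma B.2.** Let $Q_{m,y}$ be the quantile function of $f_{m,y}$. Since these densities are at least $1/4$,

$$\sup|Q_{m,y}-Q_{m',y'}|\le C(|m-m'|+|y-y'|).\tag{7}$$

Take i.i.d. uniform variables $(U_t)_{t\in\mathbb Z}$. Consider pairs $(S,W)$ adapted to them, where $|S_t|\le1$ and $W$ is a martingale difference sequence bounded by $2$. This space is complete under the metric

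$$\sup_t\big(\|S_t-S_t'\|_{L^2}+\|W_t-W_t'\|_{L^2}\big).$$

Compute $m_t,y_t$ as in (5), and map $(S,W)$ to the pair $(Q_{m_t,y_t}(U_t),\,Q_{m_t,y_t}(U_t)-m_t)_t$. By (7) and orthogonality of martingale differences, this map has Lipschitz constant at most $C(\|h\|_2+\beta)<1$. Its unique fixed point solves (5), and uniqueness gives shift-equivariance.

For (6), put $J=h*W$ and $O_t=\operatorname{clip}(J_t)-J_t$, so that

$$S=(1+h)*W+O+u.$$

Given the past, $W_t$ is centered and lies in an interval of length two. Thus $\mathbb EW_t^2\le1$, and the Azuma–Hoeffding inequality gives $\mathbb P(|J_t|>x)\le2e^{-x^2/(2\|h\|_2^2)}$. Therefore

$$\mathbb EO_t^2=\int_0^\infty2x\,\mathbb P(|J_t|>\tau/2+x)\,dx\le4\|h\|_2^2\,e^{-\tau^2/(8\|h\|_2^2)}\le e^{-2K}.$$

Orthogonality and the triangle inequality now give

$$\|(v*S)_t-(v*u)_t\|_{L^2}\le\|v(1+h)\|_2+\|v\|_1e^{-K}\le3e^{-K}.\qquad\square$$

### B.4. Proof of Theorem 5.1

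Every stationary process in the class satisfies $\Lambda(p,R)\le\lambda_{\min}(\mathbb E[Z_tZ_t^\top])$. Given Theorem 4.1, it remains to construct examples in two ranges of $R$.

**The range $\log R\le p^{1/3}$.** Take $K=\lfloor cp^{1/3}\rfloor$, with $c$ small enough that $n\le p$. Use the two-sided process (5) with $\beta=0$ and $u=0$. It is stationary and ergodic, being a shift-equivariant function of an i.i.d. sequence. Testing against the coefficient vector of $v$ and using (6),

$$\lambda_{\min}(\mathbb E[Z_tZ_t^\top])\le9e^{-2K}/\|v\|_2^2\le CK^2e^{-2K}\le e^{-K}.$$

This suffices because $\psi\le2p^{1/3}$ in this range.

**The range $\log R>p^{1/3}$.** Here we use an autoregression. Set

$$K=\big\lfloor\min\{\sqrt{(p-1)/6},\ (\log R)/3\}\big\rfloor.$$

Then $K\ge c\psi$, and $K$ is large when $p$ is. Let

$$\Psi(z)=(1-z)^2\exp\big(-z/(1-z)\big).$$

In the unit disc $\operatorname{Re}(z/(1-z))\ge-1/2$, so $|\Psi'|\le5\sqrt e$. Cauchy–Schwarz and Parseval's identity give $\|\Psi\|_1\le1+5\pi\sqrt{e/6}<12$.

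Define $B(z)=1/\Psi((1-1/K)z)$. Then $B(0)=1$, $B(1)=K^2e^{K-1}$ and $\|1/B\|_1\le12$. On the circle where $(1-1/K)|z|=1-1/(2K)$, we have $|B|\le4K^2e^{2K}$. This circle has radius at least $e^{1/(2K)}$, so

$$|B_j|\le4K^2e^{2K-j/(2K)}.$$

Let $A$ be the truncation of $B$ at degree $6K^2\le p-1$. For large $K$,

$$\|B-A\|_1\le8K^3e^{-K}\le\tfrac1{24},\qquad\|A\|_1\le e^{3K}\le R,\qquad\|A\|_2\ge\frac{|A(1)|}{\sqrt{6K^2+1}}\ge e^K.$$

Expanding $1/A=B^{-1}\sum_{i\ge0}((B-A)/B)^i$ gives $\|1/A\|_1\le24$.

Take $\xi_t$ i.i.d. uniform on $[-1/24,1/24]$, and set $S=(1/A)*\xi$. These scores are stationary, ergodic and bounded by one. They satisfy $A*S=\xi$, so they belong to $\mathcal M(p,R)$ under (2). The coefficient vector of $zA(z)$ has inner product $\xi_{t-1}$ with $Z_t$. Hence

$$\lambda_{\min}(\mathbb E[Z_tZ_t^\top])\le\|A\|_2^{-2}\le e^{-2K}.\qquad\square$$

### B.5. Proof of Theorem 5.2

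Take $K=\lceil2\log T\rceil$. If the constant in $T\le\exp(cp^{1/3})$ is small enough, then $n<p\le T$. For a time $t^\star$, define the *pulse at $t^\star$* by

$$u_t=\frac\tau{2\nu}\,v_{t^\star-t},$$

where coefficients outside the range of $v$ are zero. By Lemma B.1 and $\|v\|_2^2\le\nu$,

$$(v*u)_{t^\star}=\frac{\tau\|v\|_2^2}{2\nu}\ge\frac\tau{32},\qquad\sum_t(v*u)_t^2\le\sum_tu_t^2\le\frac{\tau^2}{4\nu}\le CK^2.\tag{8}$$

The response $(v*u)_t$ vanishes for $|t-t^\star|\ge n$.

Let $\mathbb P_0$ and $\mathbb P_\beta$ be the laws of (5) with a common input and with coefficients $0$ and $\beta=c_1/K$. The small constant $c_1$ is chosen below. Both parts of the theorem reduce to the following claim.

**Claim B.3.** *Suppose that $(v*u)_{t^\star}\ge\tau/32$, and that $\mathbb P_0$ and $\mathbb P_\beta$ are within total variation distance $1/4$ on $\mathcal F_{t^\star-1}$. Then every algorithm satisfies*

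$$\mathbb P_0(\mathrm{gap}_{t^\star}\ge\beta\tau/512)+\mathbb P_\beta(\mathrm{gap}_{t^\star}\ge\beta\tau/512)\ge2/3,$$

*where each gap is computed under the corresponding law.*

**Demonstrating Claim B.3.** Let

$$E=\{q_{t^\star}>\bar q+\beta\tau/128\},\qquad E'=\{(v*S)_{t^\star}\ge\tau/64\}.$$

By (6) and Chebyshev's inequality, $\mathbb P_\beta(E')\ge11/12$. Under $\mathbb P_0$, on $E$ the threshold exceeds the true quantile by at least $\beta\tau/128$. Under $\mathbb P_\beta$, on $E^c\cap E'$ it falls short by at least the same amount. The conditional densities are at least $1/4$, so the gap is at least $\beta\tau/512$ in both cases. Finally,

$$\mathbb P_0(E)+\mathbb P_\beta(E^c\cap E')\ge1-\tfrac14-\tfrac1{12}=\tfrac23.$$

**Demonstrating part (a).** Use the one-sided processes with a single pulse at $t^\star=T$. Under both laws, $m_t$ is the same function of the observed scores. Bounding relative entropy by the chi-squared divergence gives $\mathrm{KL}(f_{m,0}\|f_{m,y})\le Cy^2$. By the chain rule, (6) and (8), the relative entropy on $\mathcal F_{t^\star-1}$ is at most

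$$C\beta^2\sum_{t=1}^{t^\star-1}\mathbb E_0(v*S)_t^2\le C\beta^2\big(K^2+Te^{-2K}\big)\le Cc_1^2.\tag{9}$$

Choose $c_1\le\tau$ so that Pinsker's inequality turns (9) into a total variation bound of $1/5$. Claim B.3 now proves part (a), since $\beta\tau/512\ge c/\log T$.

**Demonstrating part (b).** Draw $t^\star$ uniformly from $\{1,\dots,4T\}$, place pulses at all times in $t^\star+4T\mathbb Z$, and use the two-sided processes. They are shift-equivariant functions of an i.i.d. sequence and an independent cyclic rotation, so they are stationary and ergodic.

With probability $1/4$ we have $T<t^\star\le2T$. It suffices to verify the hypotheses of Claim B.3 conditionally on each such value, because averaging then gives two failure probabilities whose sum is at least $1/6$.

Fix such a $t^\star$. The responses to different pulses do not overlap, so $(v*u)_{t^\star}\ge\tau/32$. The new difficulty is that the two laws have different initial states. Let $\Xi=(S_t,W_t)_{1-p\le t\le0}$. We will show that its two distributions are within total variation distance $1/20$.

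The preceding pulse is at time $t^\star-4T\le-2T$. Hence $(v*u)_t=0$ for $-2T+n\le t\le0$, and (6) gives $\|y_t\|_{L^2}\le3e^{-K}$ on this interval. Put $t_1=-2T+(K+1)n$. Since $T\ge p_0$ is large, $(K+2)n\le T$, and so $t_1+n\le-p$.

Up to time $t_1$, drive both processes with the same uniform variables. Mark one of them with primes, and let $D_t=\|W_t-W_t'\|_{L^2}\le4$. By (7) and orthogonality,

$$D_t\le C\|h\|_2\max_{1\le j\le n}D_{t-j}+Ce^{-K}\qquad\text{for }-2T+n<t\le t_1.$$

For large $K$ the factor $C\|h\|_2$ is at most $1/e$. Iterating over $K$ blocks of length $n$ gives $D_t\le Ce^{-K}$ for $t_1-n<t\le t_1$.

From time $t_1+1$ to time $0$, couple $W_t$ and $W_t'$ maximally given the joint past. The densities $f_{m,y}$, extended by zero, have uniformly bounded variation on $\mathbb R$. Their centered versions therefore differ in total variation by at most $C(|m-m'|+|y-y'|)$. As long as these couplings have succeeded,

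$$|m_t-m_t'|\le\sum_{s=t_1-n+1}^{t_1}|W_s-W_s'|\quad\text{for }t\le t_1+n,$$

and $m_t=m_t'$ for $t>t_1+n$. Summing over the time of the first failure, the probability of any failure is at most $C(n^2+T)e^{-K}\le1/20$. If there is no failure, both $S_t$ and $W_t$ agree for $t_1+n<t\le0$, so the two copies of $\Xi$ agree.

Finally, let $\widetilde{\mathbb P}$ draw $\Xi$ from $\mathbb P_0$ and then follow the transitions of $\mathbb P_\beta$. Its total variation distance from $\mathbb P_\beta$ is at most $1/20$. Given $\Xi$, the mean $m_t$ is the same function of the subsequent scores under $\mathbb P_0$ and $\widetilde{\mathbb P}$. So (9) applies to this pair, and their distance before time $t^\star$ is at most $1/5$. The triangle inequality gives the bound $1/4$ required by Claim B.3. $\square$
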